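\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\Wei}{\mathit{Wi}}
\newcommand{\Rey}{\mathit{Re}}

\begin{document}

\title{Sharp Mode Thresholds for Energy-Based Kernel Embedding of Viscoelastic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel Principal Component Analysis (KPCA) ranks the structures in a viscoelastic flow by energy when the squared norm in its feature space is the mechanical energy.
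Otto, Oishi, Amaral, Brunton, and Kutz constructed such kernels and bounded the $L^2$ error of least-squares reconstruction by the discarded eigenvalues.
We show that, for their five nonlinear stress models, no energy-compatible kernel with a linear preimage admits a corresponding bound on the error in energy.
We then find how many modes this reconstruction needs in the worst case on data that ordinary PCA reproduces exactly with $r$ modes.
For the Giesekus and linear PTT models, every spatially local energy-compatible kernel has unbounded relative energy error with fewer than $r(r+3)/2$ modes, and the kernels of Otto et al.\ are exact with that many.
For the FENE and nonlinear PTT models, no number of modes suffices for any local kernel, even when $r=1$.
When $r=2$, this extends to every energy-compatible kernel with a complete metric and a linear preimage.
For these three models we also give exact unforced flows, at large stress and Weissenberg number, on which PCA with two modes is nearly exact while KPCA with their kernels and a prescribed number of modes has relative energy error near one or larger.
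Finally, on rank-two FENE data in a periodic domain, the best local kernel needs a worst-case number of modes of order the square root of the peak stress to capture a fixed fraction of the energy.
\end{abstract}

\textit{Keywords: viscoelastic flow, energy-compatible kernel, kernel principal component analysis, preimage problem, lower bounds}

\section{Introduction}

A reduced description of a physical system is useful to the extent that one can tell what it leaves out.
Principal Component Analysis (PCA) of an incompressible Newtonian flow has this property.
The kinetic energy is a squared Hilbert norm, and the discarded eigenvalues add up to the energy of the reconstruction error.
This has motivated energy-based inner products for other systems, such as the one of Rowley et al.~\cite{Rowley} for compressible flow.

In a viscoelastic fluid, part of the energy is stored in the polymer conformation.
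Balci et al.~\cite{Balci} observed that the Oldroyd-B energy is quadratic in the velocity and the square root of the conformation tensor.
Other stress models need a further nonlinear change of variables.
Wang et al.~\cite{Wang} used a pointwise change of variables to decompose FENE-P turbulence by energy, and Sharma et al.~\cite{Sharma} use pointwise liftings that make the energy quadratic to reduce conservative systems.

Otto et al.~\cite{Otto} gave a general construction in terms of reproducing kernels.
For six common stress models, their kernels reproduce the energy, make the finite-energy states a complete metric space, and allow the flowfield to be recovered linearly from its lifted representation.
The last property addresses the preimage problem \cite{Bakir,Nkonzi} of Kernel PCA (KPCA) \cite{Scholkopf}, and it bounds the $L^2$ reconstruction error by the discarded eigenvalues.
The advantage of KPCA over PCA in their cavity-flow experiments, however, appears in two errors based on energy, for which we know of no bound for a nonlinear model.
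They also point out that each model has a large family of energy-compatible kernels.
It is natural to hope that some member of this family controls the energy errors.

In this paper we show that this hope fails, and we determine by how much.
Our starting point is a zero--infinity law that holds for every energy-compatible kernel with a linear preimage.
On a finite-dimensional family of elastic states with unbounded energy, least-squares reconstruction is either exact or has unbounded relative energy error.
The second alternative persists when the discarded fraction of the energy is arbitrarily small.
We then locate the number of modes at which the transition occurs for data of rank $r$.
Among spatially local kernels, which include all those constructed in \cite{Otto,Wang}, the best threshold is exactly $r(r+3)/2$ for the Giesekus and linear PTT models.
It is infinite for the FENE and nonlinear PTT models.
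For the latter models and $r\geq2$, locality is not needed: the three properties established in \cite{Otto} already force an infinite threshold.

Our count of lifted dimensions is closest to the work of Atzmon and Pinkus~\cite{Atzmon} and Guillot et al.~\cite{Guillot}, who showed in several settings that scalar functions acting entrywise must be polynomials if they keep matrix ranks bounded.
We need a version for Hilbert-valued maps of which only the norm is known.
The matching upper bound is a count of monomials, as in \cite{Buchfink}.
It is also classical that components of small variance can matter in regression \cite{Jolliffe}.
These facts explain why a reconstruction can be inexact, but they do not give unbounded errors for every kernel.

To show that large errors occur along actual flows, we study an advected stress wave.
Transport is a familiar source of slowly decaying spectra \cite{Ohlberger}.
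Here the wave has only two PCA modes, and the slow decay is created by the embedding.
For the FENE models we find its sharp dependence on the peak stress, using a covering theorem from convex geometry~\cite{Arya}.

\section{Stress models, kernels, and reconstruction errors}
\label{sec:setting}

We work in the setting of \cite{Otto}.
The domain $\Omega$ has unit volume and is a bounded open subset of $\R^d$ or the torus $\mathbb{T}^d=(\R/\mathbb{Z})^d$, with $d\in\{2,3\}$.
A state $q=(u,c)$ consists of a velocity field and a positive semidefinite conformation tensor field.
Its mechanical energy is
\begin{equation}
  \cE(q)=\int_\Omega e(q(x))\td x,\qquad
  e(u,c)=\tfrac12\big(|u|^2+\theta h(c)\big),\qquad
  \theta=\frac{1-\beta}{\Rey\,\Wei},
\end{equation}
where $\beta\in(0,1)$ is the viscosity ratio and $h$ is listed in Table~\ref{tab:models}.
The parameter ranges in the table are assumed throughout.
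We write $\cF$ for the set of states with finite energy, and associate with each state the vector $y=(u,b)$, where $b=\sqrt c$.
Matrices carry the Frobenius norm, and $\|y\|$ is the $L^2(\Omega)$ norm.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Model & $h(c)$ & parameters\\ \hline
Oldroyd-B & $\Tr c$ & \\
Giesekus & $\Tr c+\alpha\Tr[(c-I)^2]$ & $\alpha>0$\\
Linear PTT & $\varepsilon d^2+(1-2\varepsilon d)\Tr c+\varepsilon(\Tr c)^2$ & $0<\varepsilon<1/(2d)$\\
FENE-P & $\Lambda\Tr c/(L^2-\Tr c)$, \ $\Lambda=L^2$ & $L^2>d$\\
FENE-CR & $\Lambda\Tr c/(L^2-\Tr c)$, \ $\Lambda=L^2-d$ & $L^2>d$\\
Nonlinear PTT & $(\Tr c-d)\exp[\varepsilon(\Tr c-d)]+d$ & $0<\varepsilon<1/d$
\end{tabular}
\caption{Elastic energy densities. For the FENE models, $h=\infty$ when $\Tr c\geq L^2$. We call the last five models nonlinear.}
\label{tab:models}
\end{table}

For each nonlinear model there are positive constants with
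\begin{equation}\label{eq:growth}
  h(c)\geq a_0\Tr c,\qquad h(c)\geq a_1(\Tr c)^2-a_2 .
\end{equation}
In particular, $y\in L^2(\Omega)$ for every $q\in\cF$.
Our examples use the isotropic profile
\[
  \omega(s)=h(s^2I),\qquad 0\leq s<s_*,
\]
where $s_*=L/\sqrt d$ for the FENE models and $s_*=\infty$ otherwise.
It is smooth and tends to infinity at $s_*$.
For the FENE and nonlinear PTT models it is increasing, is not a polynomial, and satisfies
\begin{equation}\label{eq:rapid}
  \lim_{s\uparrow s_*}\frac{\omega(\rho s)}{\omega(s)}=0\qquad\text{for every }0<\rho<1 .
\end{equation}

\subsection{Classes of kernels}

Let $k$ be a positive-definite kernel on $\cF$ with feature map $\Phi:\cF\to\cH$, and put $d_\cE(q_1,q_2)=\|\Phi(q_1)-\Phi(q_2)\|$.
We consider three properties:
\begin{itemize}
\item[(E)] \emph{Energy compatibility:} $k(q,q)=\cE(q)$ for every $q\in\cF$.
\item[(C)] \emph{Completeness:} $(\cF,d_\cE)$ is a complete metric space.
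\item[(L)] \emph{Linear preimage:} a bounded linear map $R:\cH\to L^2(\Omega)$ satisfies $R\Phi(q)=y$ for every $q\in\cF$.
\end{itemize}
The \emph{standard kernel} of a model is
$k(q_1,q_2)=\frac12\int_\Omega[u_1\cdot u_2+\theta\tilde k(c_1,c_2)]\td x$.
Here $\tilde k$ is obtained from $h$ by replacing $\Tr c$ with $\Tr(b_1b_2)$, and $\Tr[(c-I)^2]$ with $\Tr[(c_1-I)(c_2-I)]$.
The standard kernels have all three properties \cite[Theorems~1--3]{Otto}.

We call a kernel \emph{local} if
\begin{equation}\label{eq:local}
  k(q_1,q_2)=k'(q_1,q_2)\int_\Omega\kappa\big(q_1(x),q_2(x)\big)\td x,
\end{equation}
where $\kappa$ is a Borel positive-definite kernel whose diagonal is the energy density $e$, and $k'$ is any positive-definite kernel on $\cF$ with unit diagonal.
Every local kernel satisfies (E), and we do not require it to be continuous.
This class contains the kernels of \cite[Theorem~1]{Otto}, the product kernels of \cite[Section~3.1]{Otto}, and every pointwise change of variables that turns $e$ into a squared norm.

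\subsection{Datasets and errors}

A \emph{dataset} is a finitely supported probability measure $\mu$ on $\cF$ with mean energy $\bar\cE=\int\cE\td\mu>0$.
The \emph{rank} of a dataset, or of any set of states, is the dimension of the affine hull of its vectors $y$.
Thus PCA of $y$ reproduces a dataset of rank $r$ exactly with $r$ modes.

We use the algorithm of \cite[Section~5.1]{Otto}.
Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of the centered covariance of $\Phi$ under $\mu$, and let $z(q)\in\R^N$ contain the leading $N$ kernel principal components.
Let $\hat y=(\hat u,\hat b)$ be the least-squares fit of $y$ by an affine function of $z$, and set $\hat q=(\hat u,\hat b^2)$.
This is unambiguous unless $\lambda_N=\lambda_{N+1}>0$, a case that we exclude whenever we speak of $\hat q$.
The discarded fraction of the energy and the two energy errors of \cite{Otto} are
\begin{equation}
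\begin{gathered}
  T_N=\frac1{\bar\cE}\sum_{j>N}\lambda_j,\\
  E_E=\frac1{\bar\cE}\int|\cE(q)-\cE(\hat q)|\td\mu,\qquad
  E_H=\frac1{\bar\cE}\int d_\cE(q,\hat q)^2\td\mu .
\end{gathered}
\end{equation}
Both errors are taken to be infinite if some $\hat q$ has infinite energy.

Under (L), one has $\int\|y-\hat y\|^2\td\mu\leq\|R\|^2\bar\cE\,T_N$, which is the centered form of \cite[Proposition~2]{Otto}.
For the standard Oldroyd-B kernel one also has $E_H\leq T_N$.
Indeed, its feature map is linear in $y$, and $\hat b\mapsto(\hat b^2)^{1/2}$ is $1$-Lipschitz on symmetric matrices and fixes $b$.
We ask whether any estimate of this second kind holds for a nonlinear model.

\section{A zero--infinity law for the energy error}

We call $\cA\subset\cF$ an \emph{elastic family} if it has finite rank, the energy is unbounded on it, and the velocity field is an affine function of the field $b$ on it.
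The last condition holds, for instance, when all the states have the same velocity.
We say that a kernel \emph{fails with $N$ modes} on $\cA$ if there is a sequence of datasets supported in $\cA$, each with $\lambda_N>\lambda_{N+1}$, along which
\[
  T_N\to0,\qquad E_E\to\infty,\qquad E_H\to\infty .
\]
Failure rules out any bound on either error in terms of the discarded fraction.
Our first theorem shows that it is decided by a single integer.

\begin{theorem}\label{thm:law}
Consider a nonlinear model, a kernel satisfying (E), and an elastic family $\cA$.
Let $D\leq\infty$ be the dimension of the affine hull of $\Phi(\cA)$.
\begin{enumerate}
\item If $1\leq N<D$, then the kernel fails with $N$ modes on $\cA$. Datasets with $N+2$ distinct states and rational weights suffice.
\item If $N\geq D$ and (L) holds, then $E_E=E_H=0$ for every dataset supported in $\cA$.
\end{enumerate}
The proof is in Appendix~\ref{app:law}.
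\end{theorem}

The mechanism is a mismatch of scales.
By Eq.~\eqref{eq:growth}, a state in $\cA$ with feature norm $A$ has $\|y\|=O(A^{1/2})$.
If a fixed portion of its feature vector is attributed to the wrong mode, then $\|\hat y\|$ has order $A$.
The reconstructed energy then has order at least $A^4$, while the true energy is $A^2$.

\begin{example}\label{ex:three}
For the \textbf{Giesekus} model, consider the uniform states $u=0$, $b=sI$.
The standard kernel lifts them to a parabola, with coordinates proportional to $(s,\sqrt\alpha(s^2-1))$.
Give weight $n^{-5}$ to $s=n$ and divide the remaining weight equally between $s=1$ and $s=2$.
As $n\to\infty$, the covariance tends to that of the last two states.
Hence $T_1\to0$, and the leading mode becomes parallel to $(1,3\sqrt\alpha)$.
The rare state is reconstructed with $\hat s\sim3\alpha n^2/(1+9\alpha)$, so both errors grow at least like $n^3$.
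PCA is exact with one mode.
\end{example}

For a general kernel the rare state may be almost orthogonal to the others in $\cH$.
The work in the proof is to choose weights that force the modes to mix regardless.

\begin{remark}\label{rem:ratio}
Let $\varrho=\bar\cE^{-1}\int\cE(\hat q)\td\mu$.
The triangle inequality gives $E_E\geq|\varrho-1|$ and $E_H\geq(\sqrt\varrho-1)^2$, and we prove that $\varrho\to\infty$.
The first conclusion of Theorem~\ref{thm:law} therefore holds whichever energy-compatible kernel is used to measure $E_H$.
\end{remark}

A first consequence is that, for every $N$, the $L^2$ bound of \cite{Otto} has no counterpart in energy for any kernel satisfying (E) and (L).

\begin{proposition}\label{prop:general}
Consider a nonlinear model and let $r\geq1$.
There is an elastic family of rank $r$ on which every kernel satisfying (E) and (L) fails with $N$ modes for $1\leq N\leq r$.
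Some kernel satisfying (E) and (L) is exact with $r+1$ modes on every dataset of rank at most $r$.
The proof is in Appendix~\ref{app:law}.
\end{proposition}

The kernel in the second statement stores the nonquadratic part of the energy in a single number, as in the scalar auxiliary variable method of Shen et al.~\cite{Shen}.
That number does not record where the energy is located.
We now determine the cost of using a local or complete kernel instead.

\section{Mode thresholds for local and complete kernels}

By Theorem~\ref{thm:law}, we need elastic families of low rank whose lifts have high dimension.
The next theorem supplies one family that works for all local kernels at once.

\begin{theorem}\label{thm:local}
Let $r,p\geq1$, and suppose that $\omega$ is not a polynomial of degree at most $2p-2$.
Then there is an elastic family of rank at most $r$, consisting of smooth states, that contains $\binom{r+p}{p}$ states whose feature vectors are linearly independent for every local kernel.
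The proof is in Appendix~\ref{app:thresholds}.
\end{theorem}

\begin{corollary}\label{cor:thresholds}
Let $r\geq1$.
\begin{enumerate}
\item For the \textbf{Giesekus} and \textbf{linear PTT} models, every local kernel fails with $N$ modes on a family of rank at most $r$ whenever $1\leq N<r(r+3)/2$.
The standard kernel is exact on every dataset of rank at most $r$ whenever $N\geq r(r+3)/2$.
\item For the \textbf{FENE-P}, \textbf{FENE-CR}, and \textbf{nonlinear PTT} models and every $N\geq1$, there is a family of rank one on which every local kernel fails with $N$ modes.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\omega$ has degree four.
Apply Theorems~\ref{thm:law} and~\ref{thm:local} with $p=2$, noting that $\binom{r+2}{2}-1=r(r+3)/2$.
Conversely, the standard kernels have feature maps whose entries are polynomials of degree at most two in $y(x)$.
On data of the form $y_0+t_1y_1+\dots+t_ry_r$, the features are affine functions of the $r(r+3)/2$ monomials $t_i$ and $t_it_j$.
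Hence $T_N=0$, and (L) gives exactness.
In the second case $\omega$ is not a polynomial, so we may take $r=1$ and $p=N+1$.
\end{proof}

For the last three models one might try to escape this conclusion with a nonlocal kernel.
On data of rank two, that requires giving up one of the three properties in Section~\ref{sec:setting}.

\begin{theorem}\label{thm:complete}
For each of the FENE-P, FENE-CR, and nonlinear PTT models, there is an elastic family of rank at most two on which every kernel satisfying (E), (C), and (L) fails with $N$ modes for every $N\geq1$.
The proof is in Appendix~\ref{app:thresholds}.
\end{theorem}

The reason is that energy can concentrate along a convergent sequence within a single plane of states.
A complete metric cannot allow such a sequence to have a Cauchy subsequence, so its bounded lift must span infinitely many dimensions.
Proposition~\ref{prop:general} shows that (C) cannot be dropped.
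Table~\ref{tab:thresholds} collects the thresholds.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Class of kernels & Giesekus, linear PTT & FENE, nonlinear PTT\\ \hline
(E) and (L) & $r+1$ & $r+1$\\
local & $r(r+3)/2$ & $\infty$\\
(E), (C), and (L) & between $r+1$ and $r(r+3)/2$ & $\infty$ for $r\geq2$
\end{tabular}
\caption{The least $N\geq1$ for which some kernel in the class has bounded $E_H$ over all datasets of rank at most $r$. The same entries hold for $E_E$.}
\label{tab:thresholds}
\end{table}

\section{A case study: an advected stress wave}

The datasets in Theorem~\ref{thm:law} contain a rare state of high energy.
Their weights depend on the kernel, their spectral gap may be small, and we do not claim that they lie on a trajectory.
We now give an example with equal energies, equally spaced samples, and a fixed spectral gap.
On $\Omega=\mathbb{T}^d$, let $q_t$ be the state with
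\begin{equation}\label{eq:wave}
  u=(1,0,\dots,0),\qquad b=a\,g(x_1-t)I,\qquad g(x)=\frac{3+\cos2\pi x}{4},
\end{equation}
where $0<a<s_*$.
This wave has rank two.

\subsection{Reconstruction of the wave}

\begin{theorem}\label{thm:wave}
Consider the FENE-P, FENE-CR, or nonlinear PTT model, and let $N\geq1$, $0<\eta<1$, and $M>0$.
There are $n$ and $a$ such that the equally weighted snapshots $q_{j/n}$, $0\leq j<n+N$, satisfy $\lambda_N>\frac43\lambda_{N+1}$ and
\[
  \min\{T_N,\ E_E,\ E_H\}>1-\eta
\]
for every local kernel.
The bound on $E_H$ remains true if least-squares reconstruction is replaced by any $M$-Lipschitz map from $\R^N$ to $(\cF,d_\cE)$.
The proof is in Appendix~\ref{app:wave}.
\end{theorem}

The wave in Eq.~\eqref{eq:wave} omits relaxation, but it is a limit of exact solutions.
Take the same constant velocity and $c=\zeta(x_1,t)I$.
The polymer stress is isotropic, so the pressure balances its divergence and the momentum equation holds without forcing.
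The conformation equation of \cite{Otto} reduces to
\begin{equation}\label{eq:relax}
  (\partial_t+\partial_{x_1})\zeta=-\frac{h(\zeta I)-d}{d\,\Wei},\qquad \zeta(x_1,0)=a^2g(x_1)^2 .
\end{equation}
Along each characteristic, $\zeta$ moves monotonically toward its equilibrium value.
The solution is therefore smooth and global.

\begin{corollary}\label{cor:flow}
For the same three models, fix $\theta>0$, $N\geq1$, and $0<\eta<1$, and use the standard kernel.
For suitable $n$ and $a$ and all sufficiently large $\Wei$, the solution of Eq.~\eqref{eq:relax} sampled at the times $j/n$, $0\leq j<n+N$, has the following property.
PCA with two modes gives $E_E,E_H<\eta$, whereas KPCA with $N$ modes gives $E_E,E_H>1-\eta$.
The proof is in Appendix~\ref{app:wave}.
\end{corollary}

\subsection{Dependence on the peak stress}

Theorem~\ref{thm:wave} requires large stresses.
For the FENE models we can say how large they must be for $T_N$ to stay near one.
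Let $\mathcal D(r,S)$ consist of the datasets of rank at most $r$ whose states satisfy
\[
  \frac{L^2}{L^2-\Tr c}\leq S\quad\text{almost everywhere},
\]
and whose mean energy is at least $\theta d/2$, the energy of the fluid in equilibrium at rest.

\begin{theorem}\label{thm:rate}
Consider the FENE-P or FENE-CR model on $\mathbb{T}^d$.
\begin{enumerate}
\item There is $C=C(d,L,\theta)$ such that, for every $S\geq C$, some dataset in $\mathcal D(2,S)$ satisfies
\[
  T_N\geq1-C\big(N/\sqrt S\big)^{1/2}
\]
for every local kernel and every $N\geq1$.
\item Let $r\geq2$, $S\geq2$, and $0<\eta<1$.
The standard kernel satisfies $T_N\leq\eta$ on every dataset in $\mathcal D(r,S)$ whenever
\[
  N\geq C'S^{(r-1)/2}\log^r(2/\eta),\qquad C'=C'(r,d,L).
\]
\end{enumerate}
The proof is in Appendix~\ref{app:rate}.
\end{theorem}

Thus, for fixed $\eta$ and large $S$, the worst-case number of modes needed to reach $T_N\leq\eta$ on data of rank two has order $\sqrt S$.
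No local kernel improves on the standard one by more than a constant factor.

\section{Discussion}

The kernels of \cite{Otto} are optimal among local kernels in two respects.
They attain the exact threshold for the Giesekus and linear PTT models, and the best dependence on peak stress for rank-two FENE data.
At the same time, their $L^2$ reconstruction bound cannot be upgraded to a bound in energy by choosing another energy-compatible kernel with a linear preimage.
For the FENE and nonlinear PTT models, completeness then makes the worst-case energy error unbounded on planar data, however many modes are kept.

These are worst-case statements, and they do not conflict with the favorable cavity-flow results in \cite{Otto}.
Their practical consequence is that a small KPCA tail does not certify an accurate reconstruction in energy, so $E_E$ or $E_H$ should be computed directly.
The unbounded errors concern least-squares reconstruction.
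Theorem~\ref{thm:wave} shows that, for local kernels and the three non-polynomial models, errors near one remain for all decoders with a fixed Lipschitz constant.

We have not determined the best threshold for complete nonlocal kernels in the Giesekus and linear PTT models when $r\geq2$, or in the other three models when $r=1$.
The optimal power of $S$ for $r\geq3$ is also left open.

\appendix

\section{Proof of Theorem~\ref{thm:law} and Proposition~\ref{prop:general}}
\label{app:law}

We first weight the vertices of a simplex so that its weakest mode matters for reconstruction, and so that its mean can be moved along that mode.

\begin{lemma}\label{lem:weights}
Let $\phi_0,\dots,\phi_N\in\cH$ be affinely independent, with $N\geq1$.
Let $W$ be the span of their differences, and let $B$ be a nonzero linear map from $W$ to a normed space.
There is $a>0$ with the following property.
For every $0<\eta<1$ there are strictly positive probability vectors $\nu,\nu'$ on these points and a unit vector $w\in W$ such that:
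\begin{enumerate}
\item $\|Bw\|\geq a$;
\item for each of $\nu$ and $\nu'$, the vector $w$ is an eigenvector of the covariance on $W$, with eigenvalue less than $\eta$ times each of the other $N-1$ eigenvalues and less than $\eta$ times the mean of $\|\phi_i\|^2$;
\item the means of $\nu$ and $\nu'$ have different inner products with $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_0,\dots,n_N\in W$ be the gradients of the barycentric coordinates.
They span $W$, and up to scaling their only linear relation is $\sum_in_i=0$.
Relabel so that $Bn_0\neq0$ and $\phi_1,\dots,\phi_N$ are not all zero.
The second condition is automatic if $N\geq2$, and if $N=1$ we may swap labels because $n_1=-n_0$.
Set $a=\|Bn_0\|/(2\|n_0\|)$.

For the weights $(0,1/N,\dots,1/N)$, the covariance on $W$ has null space $\R n_0$.
By continuity, there is a nonempty open set $U$ of strictly positive probability vectors on which the smallest eigenvalue $\lambda>0$ is simple and, together with its unit eigenvector $w$, satisfies the inequalities in (1) and (2).
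We choose $w$ continuously on $U$.
For $\nu\in U$ with mean $\bar\phi$, put $\rho_i=\langle w,\phi_i-\bar\phi\rangle$.
Then
\begin{equation}\label{eq:stationary}
  \sum_i\nu_i\rho_i=0,\qquad \sum_i\nu_i\rho_i\phi_i=\lambda w,\qquad w=\sum_j\rho_jn_j .
\end{equation}
Pairing the second identity with $n_i$ gives
\begin{equation}\label{eq:dual}
  \nu_i\rho_i=\lambda\sum_j\langle n_i,n_j\rangle\rho_j .
\end{equation}

Choose $\nu\in U$ for which $J=\{j:\rho_j\neq0\}$ has the largest cardinality.
Then $|J|\geq2$, and $J$ is constant near $\nu$.
We claim that $J$ contains every index.
Vary the weights $(\nu_j)_{j\in J}$, keeping their sum and all other weights fixed.
By Eq.~\eqref{eq:dual}, these weights are proportional to $\rho_j^{-1}\sum_{l\in J}\langle n_j,n_l\rangle\rho_l$.
They are therefore a smooth function of the line through $(\rho_j)_{j\in J}$.
They fill an open set of dimension $|J|-1$, whereas the lines in a linear hyperplane of $\R^J$ form a manifold of dimension $|J|-2$.
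Hence the vectors $(\rho_j)_{j\in J}$ obtained in this way span $\R^J$.
Eq.~\eqref{eq:dual} now gives $\langle n_i,n_j\rangle=0$ for $i\notin J$ and $j\in J$.
Consequently
\[
  \Big\|\sum_{j\in J}n_j\Big\|^2=-\Big\langle\sum_{j\in J}n_j,\sum_{i\notin J}n_i\Big\rangle=0,
\]
which is possible only if $J$ contains every index.

For small $t\neq0$ we can therefore define $\nu'\in U$ by $\nu_i'\propto\nu_i\rho_i/(\rho_i-t)$.
The first identity in Eq.~\eqref{eq:stationary} gives $\sum_i\nu_i'(\rho_i-t)=0$, so the component of the mean along $w$ changes by $t$.
The new covariance maps $w$ to $\sum_i\nu_i'(\rho_i-t)\phi_i$, which is a multiple of $w$ by the second identity.
For small $t$ this eigenvalue is still the smallest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
If $N\geq D$, then $\Phi$ is an affine function of $z$ on the dataset.
Under (L), so is $y$, which proves the second statement.

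Suppose that $1\leq N<D$.
On the affine hull of the vectors $y$ of $\cA$ we have $\|y\|\leq C_0(1+\|b\|)$ for some $C_0$.
By Eq.~\eqref{eq:growth} and Jensen's inequality, there are positive constants with
\begin{equation}\label{eq:quartic}
  \cE(u,b^2)\geq a_3\|y\|^4-a_4
\end{equation}
on this hull, which contains all reconstructions.
Choose $q^n\in\cA$ with $A_n=\cE(q^n)^{1/2}\to\infty$.
Then $\|y^n\|=O(A_n^{1/2})$.

\emph{Step 1: choice of the other states.}
Choose $N+2$ states in $\cA$ whose features are affinely independent.
Let $V$ be the span of the differences of these features, and let $W_i$ be the corresponding span with the $i$th state omitted.
The spaces $W_i$ intersect in $\{0\}$, so $\max_i\dist(\cdot,W_i)$ is a norm on $V$.
Splitting a vector into its components in $V$ and $V^\perp$, we find $0<\gamma\leq1/2$ such that $\max_i\dist(v,W_i)\geq2\gamma\|v\|$ for all $v\in\cH$.
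Along a subsequence, one space $W=W_i$ satisfies
\[
  \dist(\Phi(q^n),W)\geq2\gamma A_n .
\]
Call the remaining states $q_0,\dots,q_N$ and their features $\phi_0,\dots,\phi_N$.
Define $B$ on $W$ by $B(\phi_i-\phi_j)=y_i-y_j$.
The states are distinct, so $B\neq0$.

\emph{Step 2: choice of their weights.}
Apply Lemma~\ref{lem:weights} with any $\eta>0$ satisfying
\[
  \eta\leq\gamma^2/8,\qquad 64\eta\|B\|\leq a\gamma^2 .
\]
For each $n$, at least one of the two means $\bar\phi$ satisfies $\langle w,\Phi(q^n)-\bar\phi\rangle\neq0$.
Along a further subsequence it is always the same one.
Call its weights $\nu$ and its covariance $C$, extended by zero on $W^\perp$.
Write $Cw=\lambda w$, and let $w_1,\dots,w_{N-1}$ be the other orthonormal eigenvectors in $W$, with eigenvalues $\lambda_j'>\lambda/\eta$.
Put $v=\Phi(q^n)-\bar\phi$ and decompose
\[
  g=\frac{v}{\|v\|}=g_\perp+g_0w+\sum_{j=1}^{N-1}g_jw_j,\qquad g_\perp\in W^\perp .
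\]
We have $\|v\|/A_n\to1$, and $\|g_\perp\|\geq\gamma$ for large $n$.
Changing the sign of $w$ if necessary, we may assume that $0<g_0\leq1$.

\emph{Step 3: choice of the weight of $q^n$.}
We use the eigenvector formula for a rank-one update \cite{Golub} in reverse, prescribing the eigenvector and solving for the weight.
For $\xi\in\{\gamma^2/8,\gamma^2/4\}$, set
\[
  \sigma=\frac{\lambda\xi}{\xi+g_0},\qquad
  \psi=\sigma(\sigma-C)^{-1}g=g_\perp-\xi w-\sum_{j=1}^{N-1}\frac{\sigma g_j}{\lambda_j'-\sigma}w_j .
\]
Here $\lambda\gamma^2/16\leq\sigma<\lambda$, and the last sum has norm at most $2\eta$.
It follows that $\|\psi\|\leq2$ and $\gamma^2/2\leq\langle g,\psi\rangle\leq1$.
With $s=\sigma/\langle g,\psi\rangle$, we obtain
\begin{equation}\label{eq:update}
  (C+s\,g\otimes g)\psi=\sigma\psi,\qquad \frac{\lambda\gamma^2}{16}\leq s\leq\frac{2\lambda}{\gamma^2}.
\end{equation}
For large $n$, define
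\[
  \pi_n=s/\|v\|^2,\qquad \mu=(1-\pi_n)\nu+\pi_n\delta_{q^n}.
\]
The covariance of $\mu$ is $(1-\pi_n)(C+s\,g\otimes g)$, and its range $W+\R g$ has dimension $N+1$.
The leading $N$ eigenvalues of $C+s\,g\otimes g$ are at least those of $C$, hence at least $\lambda>\sigma$.
Thus $\lambda_N>\lambda_{N+1}=(1-\pi_n)\sigma$, and $\psi$ spans the only discarded direction with positive variance.
Part (2) of the lemma gives $T_N<\eta$.

\emph{Step 4: the reconstruction of $q^n$.}
Extend $B$ to a linear map $\tilde B$ on $W+\R g$ by $\tilde Bv=y^n-\sum_i\nu_iy_i$.
This extension does not depend on $\xi$.
The vectors $\tilde B\psi$ for the two values of $\xi$ are at distance at least
\[
  a\gamma^2/8-4\eta\|B\|\geq a\gamma^2/16 .
\]
We choose $\xi$ so that $\|\tilde B\psi\|\geq a\gamma^2/32$.

On the support of $\mu$, the map $\tilde B$ sends the centered features to the centered vectors $y$.
Distinct principal components are uncorrelated, so the least-squares residual is the image under $\tilde B$ of the discarded component.
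The centered feature of $q^n$ is $(1-\pi_n)v$.
Therefore
\[
  \|y^n-\hat y^n\|
  =(1-\pi_n)\|v\|\,\frac{\langle g,\psi\rangle}{\|\psi\|^2}\,\|\tilde B\psi\|
  \geq(1-\pi_n)\frac{a\gamma^4}{256}\|v\| .
\]
Since $\|y^n\|=O(A_n^{1/2})$, the norm of $\hat y^n$ is at least a fixed multiple of $A_n$ for large $n$.
By Eq.~\eqref{eq:quartic}, $\cE(\hat q^n)$ is at least a fixed multiple of $A_n^4$.
By Eq.~\eqref{eq:update}, $\pi_nA_n^2$ is bounded above and away from zero.
Hence $\bar\cE$ stays bounded while $\pi_n\cE(\hat q^n)\to\infty$.
In the notation of Remark~\ref{rem:ratio}, $\varrho\to\infty$.
Letting $\eta\to0$ and taking a diagonal sequence proves failure.

Finally, the spectral gap makes $\hat y$ continuous in the weights, and $\cE(\hat u,\hat b^2)$ is lower semicontinuous in $\hat y$ by Fatou's lemma.
All strict inequalities therefore persist for nearby rational weights.
\end{proof}

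\begin{proof}[Proof of Proposition~\ref{prop:general}]
Partition $\Omega$ into sets $\Omega_1,\dots,\Omega_r$ of positive measure.
The states with $u=0$ and $b=t_jI$ on $\Omega_j$, for $t\in[0,s_*)^r$, form an elastic family of rank $r$.
If $D\leq r$, then $R$ is a bijection between the affine hulls of the features and of the vectors $y$.
The feature map is then affine in $t$, so the energy is a polynomial of degree at most two in $t$.
This is false for every nonlinear model.
Thus $D>r$, and Theorem~\ref{thm:law} applies.

For the second statement, use Eq.~\eqref{eq:growth} to choose $\gamma>0$ with $\cE(q)\geq\gamma\|y\|^2$ on $\cF$, and set
\[
  \Phi(q)=\Big(\sqrt\gamma\,y,\ \sqrt{\cE(q)-\gamma\|y\|^2}\Big).
\]
The associated kernel satisfies (E) and (L).
It lifts every set of rank $r$ into an affine space of dimension at most $r+1$.
\end{proof}

\section{Proof of Theorems~\ref{thm:local} and~\ref{thm:complete}}
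\label{app:thresholds}

The first proof uses the factors of the Lagrange polynomials on a simplex lattice \cite{Chung} as the steps of a finite difference.
We write $\Delta f(s)=f(s+\tau)-f(s)$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\cT=\{t\in\mathbb{Z}_{\geq0}^r:t_1+\dots+t_r\leq p\}$, which has $\binom{r+p}{p}$ elements.
For $t\in\R^r$ put $t_0=p-t_1-\dots-t_r$.
Given $m\in\cT$, consider the $p$ affine functions
\[
  t\mapsto\frac{t_i-j}{m_i-j},\qquad 0\leq i\leq r,\quad 0\leq j<m_i .
\]
They all equal one at $m$.
Any other $t\in\cT$ has $t_i<m_i$ for some $i$, so one of them vanishes at $t$.
Change their signs where necessary to make them nondecreasing in $t_1$, and call the results $\ell_{m,1},\dots,\ell_{m,p}$.

Choose $s_0\in(0,s_*)$ with $\omega^{(2p-1)}(s_0)\neq0$.
For each index $\iota=(m,j,J)$, with $m\in\cT$, $0\leq j\leq2p-1$, and $J\subset\{1,\dots,p\}$, define
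\[
  f_\iota(t)=s_0+\tau\Big(j+\sum_{l\in J}\ell_{m,l}(t)\Big).
\]
Fix $\tau>0$ so small that $\Delta^{2p-1}\omega(s_0)\neq0$ and every $f_\iota$ maps $\cT$ into $(0,s_*)$.
Take a smooth nonnegative partition of unity $\{\chi_\iota\}$ on $\Omega$ in which each $\chi_\iota$ equals one on some ball.
Let $q_t$ be the state with
\[
  u=0,\qquad b(x)=\sum_\iota\chi_\iota(x)f_\iota(t)\,I,
\]
and let $\cA$ consist of those $q_t$ for which all $f_\iota(t)$ lie in $(0,s_*)$.
Its rank is at most $r$.
As $t$ moves from the origin along the positive $t_1$ axis, all the $f_\iota$ are nondecreasing and some increase linearly.
Their maximum thus approaches $s_*$ within $\cA$, and the energy is unbounded.
So $\cA$ is an elastic family.

First suppose that $k'=1$ in Eq.~\eqref{eq:local}.
Let $\varphi(s)$ be the feature vector of the pointwise state $(0,s^2I)$ for the kernel $\kappa$, so that $\|\varphi(s)\|^2=\theta\omega(s)/2$.
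Assume that $\sum_{t\in\cT}w_t\Phi(q_t)=0$.
The squared norm of this sum is the integral of a nonnegative function, which is constant on each of the balls.
Hence
\[
  \sum_{t\in\cT}w_t\,\varphi(f_\iota(t))=0\qquad\text{for every }\iota=(m,j,J).
\]
Fix $m$ and $j$, multiply by $(-1)^{|J|}$, and sum over $J$.
For $t\neq m$, some $\ell_{m,l}(t)$ is zero, so the terms belonging to $t$ cancel in pairs.
At $t=m$, each $\ell_{m,l}$ equals $1$ or $-1$.
If $n$ of them equal $-1$, we are left with
\[
  w_m\,\Delta^p\varphi\big(s_0+(j-n)\tau\big)=0 .
\]
Suppose that $w_m\neq0$.
Taking $j=n,\dots,n+p-1$ shows that the sequence $\varphi(s_0+i\tau)$, $0\leq i\leq2p-1$, is a vector-valued polynomial in $i$ of degree at most $p-1$.
Its squared norm has degree at most $2p-2$, contradicting $\Delta^{2p-1}\omega(s_0)\neq0$.
Thus all the $w_m$ vanish.

The Gram matrix of these states is therefore at least $\delta I$ for some $\delta>0$.
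By the Schur product theorem, this bound survives entrywise multiplication by a positive semidefinite matrix with unit diagonal.
This covers a general factor $k'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
For $n\geq1$, put $t_n=1/n$ and $\rho_n=1-\frac12(t_n-t_{n+1})^2$.
Let $m_n=1$ for even $n$ and $m_n=n$ for odd $n$.
By Eq.~\eqref{eq:rapid}, we can choose $s_n<s_*$ with
\[
  \frac{m_n}{\omega(s_n)}\leq2^{-n-1},\qquad
  \frac{m_n\,\omega(\rho_ns_n)}{\omega(s_n)}\leq2^{-n}.
\]
Take disjoint sets $\Omega_n\subset\Omega$ of measure $m_n/\omega(s_n)$.
For $t\in\{0,t_1,t_2,\dots\}$, define $q_t$ by $u=0$ and
\[
  b=s_n\Big(1-\tfrac12(t-t_n)^2\Big)I\ \text{ on }\Omega_n,\qquad b=I\ \text{ elsewhere}.
\]
The energy of $q_t$ in $\Omega_n$ is $\theta m_n/2$ if $t=t_n$, and at most $\theta2^{-n-1}$ otherwise.
Hence all these states lie in $\cF$, and dominated convergence for the sum over the sets $\Omega_j$ gives
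\begin{equation}\label{eq:defect}
  \cE(q_{t_n})-\tfrac12\theta m_n\to\cE(q_0).
\end{equation}
The vector $y_t$ is a quadratic polynomial in $t$.
Its coefficients lie in $L^2(\Omega)$, by interpolation at three values of $t$.
So these states form a set $\cA$ of rank at most two, and $y_{t_n}\to y_0$ in $L^2(\Omega)$.
The odd terms in Eq.~\eqref{eq:defect} show that $\cA$ is an elastic family.

Suppose that $\Phi(\cA)$ has a finite-dimensional affine hull.
By (E) and Eq.~\eqref{eq:defect}, the features $\Phi(q_{t_n})$ with $n$ even are bounded, so a subsequence converges.
By (C), its limit is $\Phi(q)$ for some $q\in\cF$.
By (L), the vector $y$ of $q$ is $\lim y_{t_n}=y_0$, so $q=q_0$.
But (E) and Eq.~\eqref{eq:defect} give $\cE(q)=\cE(q_0)+\theta/2$, a contradiction.
Thus $D=\infty$, and Theorem~\ref{thm:law} applies for every $N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:wave} and Corollary~\ref{cor:flow}}
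\label{app:wave}

By the Cauchy--Schwarz inequality for $\kappa$ and $k'$, every local kernel satisfies
\begin{equation}\label{eq:overlap}
  |k(q_1,q_2)|\leq\int_\Omega\sqrt{e(q_1(x))\,e(q_2(x))}\td x .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:wave}]
Fix $n\geq3N$ such that, with $m=n+N$, we have $(n-N-1)/m>1-\eta$.
The dataset has $n$ distinct states.
The first $N$ have weight $2/m$, and we call them heavy.
The others have weight $1/m$, and we call them light.
All have the same energy $\bar\cE$.

As $a\uparrow s_*$, we claim that
\begin{equation}\label{eq:concentration}
  \bar\cE\to\infty,\qquad \omega(\rho a)/\bar\cE\to0\quad\text{for every }0<\rho<1 .
\end{equation}
For the FENE models, $\omega(\rho a)$ stays bounded.
Meanwhile $\int\omega(ag)\td x\to\infty$ by monotone convergence, since $\omega(s_*g(x))$ has order $x^{-2}$ near zero.
For the nonlinear PTT model, choose $\rho<\rho'<1$ and combine $\int\omega(ag)\td x\geq|\{g\geq\rho'\}|\,\omega(\rho'a)$ with Eq.~\eqref{eq:rapid}.

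By Eq.~\eqref{eq:concentration}, all but a vanishing fraction of the energy of $q_t$ lies in the strip $|x_1-t|<1/(2n)$.
These strips are disjoint for our $n$ states.
Eq.~\eqref{eq:overlap} and the Cauchy--Schwarz inequality show that the normalized Gram matrix $G_{ij}=k(q_{i/n},q_{j/n})/\bar\cE$ tends to the identity, uniformly over local kernels.

The numbers $\lambda_j/\bar\cE$ are the eigenvalues of the operator on mean-zero functions in $L^2(\mu)$ that sends $f$ to the centered version of $i\mapsto\sum_jG_{ij}\mu_jf_j$.
The principal components are its eigenfunctions.
At $G=I$, this operator has the following three eigenspaces:
\begin{enumerate}
\item the mean-zero functions supported on the heavy states, with eigenvalue $2/m$ and dimension $N-1$;
\item the multiples of the centered indicator of the heavy states, with eigenvalue $(2-2N/m)/m\geq3/(2m)$;
\item the mean-zero functions supported on the light states, with eigenvalue $1/m$ and dimension $n-N-1$.
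\end{enumerate}
Hence $\lambda_N/\lambda_{N+1}$ has a limit of at least $3/2$, and $T_N\to(n-N-1)/m$.
The gap also makes the leading spectral projection continuous at $G=I$.

At $G=I$, the constants and the leading $N$ eigenfunctions span exactly the functions that are constant on the light states.
Each reconstruction is an affine combination of the snapshots.
For a light state, its coefficients therefore converge to those of the average over the light states.
The cosines in Eq.~\eqref{eq:wave} sum to zero over all $n$ states, so the average of $g(x_1-j/n)$ over the light states lies between $1/2$ and
\[
  \frac34+\frac{N}{4(n-N)}\leq\frac78 .
\]
For $a$ close to $s_*$, a light state thus has $\hat u=u$ and $\hat b=\hat s(x)I$ with $0<\hat s\leq15a/16$.
By Eq.~\eqref{eq:concentration}, $\cE(\hat q)/\bar\cE\to0$.
Since $d_\cE(q,\hat q)\geq\cE(q)^{1/2}-\cE(\hat q)^{1/2}$, the light states alone contribute at least $(n-N)/m-o(1)$ to each of $E_E$ and $E_H$.

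Finally, continuity of the leading projection shows that the vectors $z(q)$ of the light states differ by $o(\bar\cE^{1/2})$.
An $M$-Lipschitz decoder sends them to states whose features lie within $o(\bar\cE^{1/2})$ of a single point of $\cH$.
The sum of the squared distances from the light features to a point is smallest at their mean, where it equals $(n-N-1+o(1))\bar\cE$.
Thus $E_H\geq(n-N-1)/m-o(1)$.
All these limits are uniform over local kernels and $M$-Lipschitz decoders, so one value of $a$ serves for all of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
Fix $n$ and $a$ as above, so that the light states alone contribute more than $1-\eta$ to each error.
Let $\Wei\to\infty$ with $\Rey=(1-\beta)/(\theta\Wei)$, which leaves the kernel unchanged.
The solution of Eq.~\eqref{eq:relax} converges to the wave in Eq.~\eqref{eq:wave} uniformly in $x$ and in $0\leq t\leq2$.
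The standard kernel is continuous under uniform convergence of isotropic fields with amplitudes in a compact subset of $[0,s_*)$.
By the spectral gap, the KPCA reconstructions converge uniformly, and the contributions of the light states to the errors converge.
The limiting dataset has rank exactly two, so its PCA spectrum has a gap after the second eigenvalue.
The two-mode PCA reconstructions therefore converge uniformly to the limiting snapshots, and their errors tend to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

We use the fact that $\sum_{j>N}\lambda_j$ is the least mean squared distance from the features to an affine subspace of dimension at most $N$.
The upper bound also uses the following covering theorem, which we state in fixed dimension.

\begin{theorem}[Arya, da Fonseca, and Mount \cite{Arya}]\label{thm:cover}
Let $r\geq2$ and $0<\delta\leq1$, and let $Q\subset\R^r$ be a convex body with centroid at the origin.
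Then $Q$ can be covered by at most $C_r\delta^{-(r-1)/2}$ centrally symmetric convex bodies, each of which lies in $(1+\delta)Q$ after dilation by a factor of two about its center.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Lower bound.}
Take the wave in Eq.~\eqref{eq:wave} with $a^2=s_*^2(1-1/S)$, and let $f(x_1)=e(q_0(x))^{1/2}$.
The function $f$ is even.
For $S\geq2$ and $|x_1|\leq1/2$, we have $f(x_1)^2\asymp(S^{-1}+x_1^2)^{-1}$, with constants depending only on $d$, $L$, and $\theta$.
Hence
\[
  \bar\cE=\|f\|_{L^2}^2\asymp S^{1/2},\qquad \|f\|_{L^{4/3}}^4\asymp S^{1/2}.
\]
Let $\mu$ be uniform on $n$ equally spaced phases of the wave.
It belongs to $\mathcal D(2,S)$ for large $S$.
Eq.~\eqref{eq:overlap} gives $|k(q_s,q_t)|\leq(f*f)(s-t)$.
For $n$ large, depending on $f$ but not on the kernel, convergence of Riemann sums and Young's inequality yield
\[
  \iint k^2\td\mu\td\mu\leq2\|f*f\|_{L^2}^2\leq2\|f\|_{L^{4/3}}^4 .
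\]
The left side is the sum of the squared eigenvalues of the uncentered covariance, whose trace is $\bar\cE$.
Every affine subspace of dimension $N$ lies in a linear subspace of dimension at most $N+1$.
By the Cauchy--Schwarz inequality for the leading $N+1$ eigenvalues,
\[
  \sum_{j>N}\lambda_j\geq\bar\cE-\sqrt{2(N+1)}\,\|f\|_{L^{4/3}}^2 .
\]
Dividing by $\bar\cE$ proves the first statement.

\emph{Upper bound.}
Choose an affine map $t\mapsto y_t$ on $\R^r$ and a convex body $Q$ with centroid at the origin that is mapped onto the convex hull of the data.
The map need not be injective.
Put $X_t=b_t/L$.
On $Q$ we have $\|X_t\|_{L^\infty}\leq1-1/(2S)$.
With $\delta=1/(8S)$, the identity $X_{(1+\delta)t}=X_t+\delta(X_t-X_0)$ gives $\|X_t\|_{L^\infty}<1$ on $(1+\delta)Q$.

For a real or complex matrix field with $\|X\|_{L^\infty}<1$, define
\[
  \Gamma(X)=(X^{\otimes j})_{j\geq0},\qquad \|\Gamma(X)\|^2=\int_\Omega\frac{\td x}{1-|X|^2},
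\]
as an element of the direct sum of the corresponding $L^2$ spaces.
Then $\big(u/\sqrt2,\ \sqrt{\theta\Lambda/2}\,\Gamma(b/L)\big)$ is a feature map for the standard kernel plus the constant $\theta\Lambda/2$.
Adding this constant does not change the centered eigenvalues.

Apply Theorem~\ref{thm:cover}, and consider a data point $t$ in a covering body with center $t'$.
We can write $t=t'+v/2$ with $t'\pm v\in(1+\delta)Q$.
Set $X=X_{t'}$ and $Y=X_{t'+v}-X_{t'}$, so that $Y$ is linear in $v$.
Since $|X\pm Y|\leq1$ pointwise, we have $2|\Tr(XY)|+|Y|^2\leq1-|X|^2$.
For complex $\zeta$ with $|\zeta|\leq1$, it follows that
\[
  (1-|\zeta|)(1-|X|^2)\leq1-|X+\zeta Y|^2\leq(1+|\zeta|)(1-|X|^2).
\]
Thus $\zeta\mapsto\Gamma(X+\zeta Y)$ is holomorphic in the open unit disc.
On the circle $|\zeta|=3/4$,
\[
  \|\Gamma(X+\zeta Y)\|^2\leq4\|\Gamma(X)\|^2\leq6\|\Gamma(X_t)\|^2 .
\]
By Cauchy's estimates, its Taylor polynomial of degree $p$ at the origin, evaluated at $\zeta=1/2$, approximates $\Gamma(X_t)$ with error at most
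\[
  \sqrt6\,\|\Gamma(X_t)\|\sum_{j>p}(2/3)^j=2\sqrt6\,(2/3)^p\|\Gamma(X_t)\| .
\]
This approximation is a polynomial of degree at most $p$ in $v$, with coefficients that depend only on $t'$.
On each covering body it therefore takes values in a fixed subspace of dimension at most $\binom{r+p}{r}$.
The velocities span at most $r+1$ further dimensions.
Since $\frac12\theta\Lambda\|\Gamma(b/L)\|^2\leq\cE(q)+\frac12\theta\Lambda$ and $\bar\cE\geq\theta d/2$, we conclude that
\[
  T_N\leq24\Big(\frac49\Big)^p\Big(1+\frac\Lambda d\Big)
  \quad\text{whenever}\quad
  N\geq r+1+C_r(8S)^{(r-1)/2}\binom{r+p}{r}.
\]
Choosing $p$ of order $\log(2/\eta)$, with a constant depending on $d$ and $L$, proves the second statement.
\end{proof}

\end{document}
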